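# Invisible Feedback: Recognizing the Cyclic Linear Gaussian Models That Are Acyclic

Claude

*Autonomous unpublished manuscript*

## Abstract

Most causal discovery methods assume an acyclic causal graph, so it matters when feedback can be detected from observational data at all. We determine which directed graphs with cycles define the same linear Gaussian model, up to closure, as some directed acyclic graph (DAG). Two conditions must hold in each strongly connected component: (i) an associated undirected graph is chordal, and (ii) the structural equations can be matched to certain classes of its cliques. Both can be checked in $O(n^3)$ time for $n$ variables, and if either fails, the model is not a manifold. In particular, a graph fits almost every covariance matrix exactly when its sorted in-degrees are at least $0,1,\dots,n-1$. We also extend the Gram–Schmidt method QWO to the graphs that pass the test, and identify the graphs that solve its cyclic relaxation for almost all parameters of an acyclic model. In contrast, deciding whether a cyclic model *contains* a given acyclic one is NP-hard.

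## 1 Introduction

Linear Gaussian acyclic models (LiGAMs) are easy to fit once a causal order is fixed. Shahverdikondori, Mokhtarian, and Kiyavash [SMK24] describe this geometrically. The coefficient matrices that generate a given distribution have the form $I-QW$, where $W$ is the whitening matrix and $Q$ has orthogonal rows. Each permutation of the variables admits exactly one such matrix, which their method QWO finds by a Gram–Schmidt pass.

The same description covers linear Gaussian models with cycles (LiGMs). This raises the question of whether permutations are the only structures for which the pass succeeds. They are not. We show that it succeeds, for almost every distribution, on any graph with in-degrees $0,1,\dots,n-1$, regardless of which parents are chosen. Nearly all of these graphs have cycles, yet each is equivalent to a complete DAG. We therefore ask:

> Which directed graphs define the same Gaussian model as some DAG?

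Our contributions are the following.

1. **Characterization:** We give a necessary and sufficient graphical condition, testable in $O(n^3)$ time. It holds exactly when the model is a manifold.
2. **Fitting:** After redundant edges are deleted, every graph satisfying the condition has generically unique coefficients, and a Gram–Schmidt pass computes them.
3. **Hardness of inclusion:** If equality of models is replaced by inclusion of the DAG model, the problem becomes NP-hard, even for forests.

Table 1 compares the characterization with existing criteria, which Section 3 discusses.

**Table 1:** Equivalence criteria for graphs with cycles.

| Criterion | Compares | Scope | Guarantee |
|---|---|---|---|
| [Ric96] | d-separations | Any two graphs | Necessary and sufficient |
| [GYKZ20] | Distributions | Any two graphs | Sufficient (see Appendix A) |
| [ADD+20] | Distributions, up to closure | Graphs without 2-cycles | Sufficient |
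| [JS25] | Distributions, up to closure | Any two graphs | Sufficient |
| **This paper** | Distributions, up to closure | Any graph against all DAGs | Necessary and sufficient, $O(n^3)$ |

## 2 Notations

A directed graph (DG) $\mathcal H$ has vertex set $[n]=\{1,\dots,n\}$ and no self-loops, but may have 2-cycles. Its number of edges is $e(\mathcal H)$. The parent set of $i$ is $Pa(i)$, and its *family* is $Fa(i)=Pa(i)\cup\{i\}$. A *component* of a DG is a strongly connected component. For a DAG $\mathcal G$, $[\mathcal G]$ is its Markov equivalence class. An edge $u\to v$ is *covered* if $Pa(v)=Fa(u)$.

We write $\mathbb R^S$ for the vectors supported in $S$, and $PD_n$ for the positive definite matrices. For an undirected graph $K$, $PSD(K)$ consists of the positive semidefinite matrices that vanish at all pairs of distinct nonadjacent vertices. Cliques are nonempty and need not be maximal.

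Given an ordering of the vertices of $K$, let $F_v$ consist of $v$ and its earlier neighbors. The ordering is *perfect* if every $F_v$ is a clique. A graph has a perfect ordering if and only if it is chordal. In that case maximum cardinality search finds one, and any prescribed clique can be placed first [TY84].

**Definition 2.1 (LiGM, $\mathcal B(\mathbf X)$).** A LiGM is a system $\mathbf X=B\mathbf X+\mathbf N$, where $I-B$ is invertible and $\mathbf N\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive diagonal. Its graph $G(B)$ contains $j\to i$ when $B_{ij}\ne0$. The set $\mathcal B(\mathbf X)$ collects the matrices $B$ of all LiGMs that generate the distribution of $\mathbf X$.

Let $\Theta=\mathrm{Cov}(\mathbf X)^{-1}$. The whitening matrix is $W=\Theta^{1/2}$, with columns $w_1,\dots,w_n$. By [SMK24], $\mathcal B(\mathbf X)$ consists of the matrices $I-QW$, where $Q$ is invertible and has orthogonal rows.

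## 3 Equivalence of Causal Graphs in LiGMs

A LiGM has precision matrix $A^TA$, where $A=\Sigma^{-1/2}(I-B)$. Row $i$ of $A$ is supported in $Fa(i)$. For any list of sets, define

$$\Gamma(S_1,\dots,S_m)=\Big\{\sum_{i=1}^m a_ia_i^T \;:\; a_i\in\mathbb R^{S_i}\Big\}.$$

This set is closed, because the trace of the sum is $\sum_i\|a_i\|^2$.

**Definition 3.1 ($\mathcal P(\mathcal H)$).** The *model* of a DG $\mathcal H$ is

$$\mathcal P(\mathcal H)=\Gamma(Fa(1),\dots,Fa(n))\cap PD_n .$$

Two DGs are *equivalent* if their models coincide.

Matrices $A$ with nonzero diagonal are dense. Hence $\mathcal P(\mathcal H)$ is the closure in $PD_n$ of the precision matrices of the LiGMs with $G(B)\subseteq\mathcal H$. This is the notion of equivalence used in [ADD+20, JS25]. Equivalent graphs have the same supremum of the likelihood on every dataset. For DAGs, the notion agrees with Markov equivalence [GYKZ20].

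Equivalence bears directly on the cyclic relaxation proposed in [SMK24]:

$$\operatorname*{arg\,min}_{Q\text{ invertible},\ QQ^T\text{ diagonal}}\ \|I-QW\|_0 . \tag{1}$$

Even if the data come from a DAG, (1) cannot exclude an equivalent cyclic graph with the same number of edges.

Richardson [Ric96] decides Markov equivalence of DGs in polynomial time, but d-separations do not determine a cyclic model. For example, the directed triangle has no d-separations and still misses some covariance matrices [ADD+20, Example 8]. Améndola et al. [ADD+20] give a sufficient condition for equivalence through skeletons and colliders, and Johnson and Semnani [JS25] give one through characteristic imsets. Ghassami et al. [GYKZ20] introduce transformations based on Givens rotations, and our sufficiency proof uses their exchange step. They also state that these transformations connect all distribution equivalent graphs. Appendix A gives a counterexample to that statement, so necessity requires another argument.

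Chordality has a known role in related questions. It characterizes the chain graphs that are Markov equivalent to a DAG [AMP97], and our component graphs are modeled on the ones used there. It also characterizes when $PSD(K)$ is generated by rank-one matrices [AHMR88]. Drton and Yu [DY10] study $\Gamma$ when the sets are all the faces of a simplicial complex, and show that it equals $PSD(K)$ only for the clique complex of a chordal graph. A LiGM supplies just one rank-one term per variable. The main difficulty is to decide when so few terms, with prescribed supports, are enough.

## 4 Clique Matching

We first resolve this difficulty for undirected graphs and then return to DGs. Proofs are collected in Appendix B.

**Definition 4.1 (Clique class).** Two cliques of size $k$ are *adjacent* if their union is a clique of size $k+1$. A *class* is a connected component of this adjacency relation, and $\mathrm{cl}(S)$ is the class of $S$. A set *serves* a class if it contains a member of that class.

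**Theorem 4.2 (Generating $PSD(K)$).** *Let $S_1,\dots,S_m$ be cliques of a graph $K$, with repetitions allowed. Then $\Gamma(S_1,\dots,S_m)=PSD(K)$ if and only if $K$ is chordal and its classes can be assigned to distinct indices $i$ so that $S_i$ serves the class assigned to it.*

A complete graph has one class of each size $1,\dots,n$, which immediately gives the following.

**Corollary 4.3.** *Let $d_1\le\dots\le d_n$ be the in-degrees of $\mathcal H$. Then $\mathcal P(\mathcal H)=PD_n$ if and only if $d_k\ge k-1$ for every $k$.*

Thus $\binom n2$ edges suffice when the in-degrees are $0,\dots,n-1$. On the other hand, a graph whose in-degrees all equal $n-2$ has almost twice as many edges for large $n$, and misses an open set of covariance matrices.

**Definition 4.4 (Component graph).** For a component $C$ of $\mathcal H$, let $P_C$ be the set of vertices outside $C$ with a child in $C$. The undirected graph $K_C$ on $C\cup P_C$ joins two vertices if both lie in $P_C$, or both lie in $Fa(i)$ for some $i\in C$. A class of $K_C$ is *internal* if $P_C$ does not serve it.

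**Theorem 4.5 (Characterizing equivalence to a DAG).** *For a DG $\mathcal H$, the following are equivalent.*

- *(a) $\mathcal H$ is equivalent to a DAG.*
- *(b) $\mathcal P(\mathcal H)$ is an embedded $C^1$ submanifold of $PD_n$, without boundary.*
- *(c) For every component $C$, the graph $K_C$ is chordal, and there is a bijection from $C$ to the internal classes of $K_C$ under which $Fa(i)$ serves the image of $i$.*

Hence allowing feedback creates no new smooth models. Every model that it adds has a singular point or a boundary point.

**Corollary 4.6.** *(i) If a graph with a cycle is equivalent to a DAG, it has a 2-cycle. (ii) A DAG $\mathcal G$ is equivalent to a graph with a cycle if and only if $[\mathcal G]\ne\{\mathcal G\}$.*

### 4.1 The Recognition Method

A class may have exponentially many members, but it has a short label. Number the vertices of a chordal graph in a perfect order. When $|F_j|>1$, let $p(j)=\max(F_j\setminus\{j\})$. For $1\le k\le|F_j|$, let $\rho(j,k)$ be the first term $l$ of the sequence $j,p(j),p(p(j)),\dots$ with $|F_l|=k$.

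**Lemma 4.7.** *The map $\rho$ is well defined. Every class contains exactly one of the sets $F_l$. For the class of $S$, its index is $l=\rho(\max S,|S|)$.*

**Algorithm 1:** Finding an equivalent DAG

1. **Input:** A DG $\mathcal H$.
2. **For** each component $C$:
   - Run maximum cardinality search on $K_C$, starting with $P_C$. If the ordering is not perfect, **return** "none".
   - Form a bipartite graph on two copies of $C$. Join $i$ to each vertex $\rho(\max Fa(i),k)$, $1\le k\le|Fa(i)|$, that lies in $C$.
   - If this graph has no perfect matching, **return** "none".
   - Give each $v\in C$ the parent set $F_v\setminus\{v\}$ in $\mathcal G$.
3. **Return** $\mathcal G$.

**Theorem 4.8 (Soundness and time complexity of Algorithm 1).** *Algorithm 1 runs in $O(n^3)$ time. It returns a DAG equivalent to $\mathcal H$ if one exists, and "none" otherwise.*

To compare $\mathcal H$ with a given DAG, it then suffices to test that DAG for Markov equivalence with the output.

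### 4.2 Extending QWO to Graphs with Feedback

Call $\mathcal H$ *tight* if it is equivalent to a DAG with the same number of edges. For a DAG model, "almost every" refers to Lebesgue measure on the edge weights and noise variances.

**Algorithm 2:** Gram–Schmidt for a tight graph

1. **Input:** A tight DG $\mathcal H$ and a whitening matrix $W$.
2. Order the components topologically. Within each, order the vertices by nondecreasing in-degree.
3. **For** each vertex $i$ in this order:
   - Let $r_i$ be the residual of $w_i$ after projection onto the span of $\{q_j: j\text{ precedes }i\}\cup\{w_v: v\notin Fa(i)\}$.
   - Set $q_i\gets r_i/\langle r_i,w_i\rangle$.
4. **Return** $B=I-QW$, where $Q$ has rows $q_i^T$.

On a complete DAG, this gives the output of QWO. On a cyclic graph, the earlier noise terms act as instruments, much as in the half-trek method [FDD12].

**Theorem 4.9 (Soundness of Algorithm 2).** *Every DG that is equivalent to a DAG has an equivalent tight subgraph. If $\mathcal H$ is tight, then for almost every $\Theta\in\mathcal P(\mathcal H)$, exactly one $B\in\mathcal B(\mathbf X)$ has $G(B)\subseteq\mathcal H$. It satisfies $G(B)=\mathcal H$, and Algorithm 2 returns it.*

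**Corollary 4.10.** *Let $\mathcal G$ be a DAG. A DG $\mathcal H$ is the graph of a minimizer of (1) for almost every $\Theta\in\mathcal P(\mathcal G)$ if and only if it is tight and equivalent to $\mathcal G$. Such a graph with a cycle exists if and only if some DAG in $[\mathcal G]$ has a covered edge $u\to v$ with $Pa(u)\neq\emptyset$.*

For a complete DAG, Corollary 4.3 shows that there are exactly

$$n!\prod_{k=0}^{n-1}\binom{n-1}{k}=2^{\Theta(n^2)}$$

such graphs. Only $n!$ of them are acyclic.

### 4.3 Inclusion of Models

**Theorem 4.11.** *Given a DAG $\mathcal G$ and a DG $\mathcal H$, deciding whether $\mathcal P(\mathcal G)\subseteq\mathcal P(\mathcal H)$ is NP-hard. This holds even if $\mathcal G$ is a disjoint union of isolated vertices and chains $x\to y\to z$.*

## 5 Examples

Table 2 applies Theorem 4.5 to small graphs. In each, $C$ is the only component with more than one vertex.

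**Table 2:** The criterion on small graphs.

| Graph | $K_C$ | Equivalent to a DAG? |
|---|---|---|
| $1\to2\rightleftarrows3$ | Complete | Yes: the families have sizes $1,3,2$ |
| Directed 4-cycle | 4-cycle | No: $K_C$ is not chordal |
| Directed triangle | Complete | No: the class of size 3 is not served |
| $1\to3\rightleftarrows4\leftarrow2$ | Complete | No: the class of size 4 is not served |
| $1\rightleftarrows i$ for $i=2,3,4$ | Complete | No: the classes of sizes 3 and 4 both need $Fa(1)$ |

The first row also shows why closures are taken. Every LiGM on that graph satisfies $\mathrm{Cov}(X_1,X_3)=B_{32}\,\mathrm{Cov}(X_1,X_2)$. Distributions with $\mathrm{Cov}(X_1,X_2)=0\ne\mathrm{Cov}(X_1,X_3)$ arise only as limits.

Invisible feedback can overturn a conclusion on which all equivalent DAGs agree. Let $1$ and $2$ be sources, and let

$$Pa(3)=\{1,2,4\},\qquad Pa(4)=\{3,5\},\qquad Pa(5)=\{2,3,4\}.$$

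For $C=\{3,4,5\}$, the graph $K_C$ is complete except for the pair $\{1,5\}$. Its internal classes are those of $\{1,2,3,4\}$, $\{3,4,5\}$, and $\{2,3,4,5\}$, which are the three families. The graph is therefore tight and equivalent to the DAG

$$Pa(3)=\{1,2\},\qquad Pa(4)=\{1,2,3\},\qquad Pa(5)=\{2,3,4\}.$$

Vertex 5 is a sink throughout the Markov equivalence class of this DAG. In the equally sparse cyclic graph, it is a cause of both 3 and 4.

## 6 Conclusion, Limitations, and Future Work

We characterized the directed graphs whose Gaussian model is that of a DAG, gave a cubic-time test, and showed that these are exactly the graphs with smooth models. Their tight subgraphs can be fitted by the Gram–Schmidt principle behind QWO.

The results are at the population level, identify models that agree up to closure, and assume independent noise terms. We impose no stability condition on $B$, and such a condition could exclude some cyclic representations. Corollary 4.10 covers the graphs that solve (1) for almost all parameters. Other graphs, such as the directed triangle, solve it on only part of the parameter space. We leave their characterization open, along with the exact complexity of the problem in Theorem 4.11.

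# Appendix

Appendix A examines the known transformations between equivalent graphs. Appendix B proves the results of Section 4.

## A Existing Transformations

A plane rotation of a pair of vectors $(a,b)$ preserves $aa^T+bb^T$, and it can be chosen to make $a_v=0$. Hence, for $v\in T$,

$$\Gamma(T\setminus\{v\},T)=\Gamma(T,T). \tag{2}$$

In terms of the list of families, the transformations of [GYKZ20] are the following:

- swapping two sets;
- reducing $(T,T)$ to $(T\setminus\{v\},T)$;
- exchanging $(T\setminus\{u\},T)$ for $(T\setminus\{v\},T)$.

Their Theorem 1 states that two graphs have the same set of distributions if and only if each list can be transformed into one contained, set by set, in the other. The following example contradicts the "only if" direction.

Let $\mathcal H_1$ be the triangle $1\to2\to3\to1$ together with a common parent 4. Let $\mathcal H_2$ have the additional edge $1\to4$. The families of $\mathcal H_2$ are three distinct triples and one pair. An exchange alters only the pair, so no reduction ever applies. The total size stays at 11, while the families of $\mathcal H_1$ have total size 10.

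Nevertheless, the two graphs generate the same distributions, even without taking closures. Let $\Theta=A^TA$ come from a LiGM on $\mathcal H_2$, and put $x_i=A_{ii}^2>0$ for $i\le3$. With indices modulo 3,

$$x_i\le f_i(x):=\Theta_{ii}-\Theta_{i,i+1}^2/x_{i+1}.$$

On positive vectors, $f$ is monotone and bounded above. Its iterates from $x$ therefore increase to a positive fixed point $x^*$.

Define a $3\times3$ matrix $A'$ by $A'_{ii}=\sqrt{x_i^*}$ and $A'_{i,i-1}=\Theta_{i-1,i}/\sqrt{x_i^*}$, with zeros elsewhere. Then $A'^TA'=\Theta_{[3],[3]}$. Append the column $A'^{-T}\Theta_{[3],4}$. Append also a fourth row whose only nonzero entry is the square root of the Schur complement, in position 4. The result factors $\Theta$, has a positive diagonal, and has the pattern of $\mathcal H_1$. (Compare the analysis of cycles in [DY10].)

## B Formal Proofs

We use two observations throughout. First, all $k$-subsets of a clique lie in one class, since they are connected by single exchanges inside that clique. Second, all members of a class serve the same classes. This follows from the first observation, because adjacent cliques lie in a common clique.

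### B.1 Clique classes

In Lemmas 4.7, B.1, and B.2, $K$ is chordal and its vertices are the integers $1,2,\dots$ in a perfect order. Every clique $S$ is contained in $F_{\max S}$.

**Proof of Lemma 4.7.** The set $F_j\setminus\{j\}$ is a clique with maximum $p(j)$, so it is contained in $F_{p(j)}$. Along $j,p(j),\dots$, the size $|F_l|$ thus drops by at most one per step, and it ends at 1. Hence $\rho$ is well defined. Write $\rho(S)=\rho(\max S,|S|)$.

Let $T$ be a clique of size $k+1$ whose two largest elements are $j>j'$. Suppose that a term $l>j'$ of the sequence starting at $j$ satisfies $T\setminus\{j\}\subseteq F_l$, as $l=j$ does. Then

$$|F_l|>k,\qquad p(l)\ge j',\qquad T\setminus\{j\}\subseteq F_{p(l)}.$$

By induction, the sequence reaches $j'$, and all preceding terms have $|F_l|>k$. Therefore $\rho(j,k)=\rho(j',k)$. Every $k$-subset of $T$ has maximum $j$ or $j'$, so $\rho$ is constant on classes. Since $\rho(F_l)=l$, a class contains at most one set $F_l$.

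For existence, choose a member $S$ of the class with the smallest maximum $j$. If $S\ne F_j$, replacing $j$ by an element of $F_j\setminus S$ gives an adjacent clique with a smaller maximum. Hence $S=F_j$. ∎

**Lemma B.1.** *If a list $R$ has exactly one member from each class of $K$, then $\Gamma(R)=PSD(K)$.*

*Proof.* For the list $(F_j)$, this is Cholesky factorization without fill-in. Let $\Theta\in PSD(K)$ and let $j$ be the last vertex. If $\Theta_{jj}=0$, row $j$ is zero. Otherwise subtract $\Theta_{\cdot j}\Theta_{j\cdot}/\Theta_{jj}$, which is supported on the clique $F_j$. In both cases the remainder lies in $PSD(K-j)$, and induction applies.

It remains to show that, in any such list, changing the representative of a class leaves $\Gamma$ unchanged. We use descending induction on the size of the representative. It suffices to replace $S$ by an adjacent clique $S'$.

Put $T=S\cup S'$. By induction, we may replace the representative of $\mathrm{cl}(T)$ by $T$. By (2), $\Gamma(S,T)=\Gamma(T,T)=\Gamma(S',T)$, so we may replace $S$ by $S'$. By induction again, we may restore the original representative of $\mathrm{cl}(T)$. ∎

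For necessity, we build matrices whose range has few vectors supported on cliques. For a clique $S$, define the divided difference vector $\delta_S\in\mathbb R^S$ by

$$\delta_S(v)=\prod_{u\in S\setminus\{v\}}(v-u)^{-1},\qquad v\in S.$$

Say that a vector $x$ has *order* $k$ if $\sum_v x_vf(v)=0$ for all polynomials $f$ of degree at most $k-2$. Every vector has order 1, and order $k$ implies every smaller order. We use three elementary facts of polynomial interpolation.

- **(D1)** $\delta_S$ has order $|S|$.
- **(D2)** $\delta_{T\setminus\{u\}}-\delta_{T\setminus\{v\}}=(v-u)\,\delta_T$ for distinct $u,v\in T$.
- **(D3)** A nonzero vector of order $k$ has at least $k$ nonzero entries.

Call a set $\mathcal J$ of classes *upward closed* if $\mathrm{cl}(S)\in\mathcal J$ implies $\mathrm{cl}(T)\in\mathcal J$ for every clique $T\supseteq S$. Define $U_{\mathcal J}=\mathrm{span}\{\delta_S:\mathrm{cl}(S)\in\mathcal J\}$.

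**Lemma B.2.** *Let $\mathcal J$ be upward closed.*

1. *Choosing any one member $S$ of each class in $\mathcal J$ gives a basis $(\delta_S)$ of $U_{\mathcal J}$.*
2. *If the support $R$ of a nonzero $x\in U_{\mathcal J}$ is a clique, then $\mathrm{cl}(R)\in\mathcal J$.*

*Proof.* (1) Let $S,S'$ be adjacent members of a class in $\mathcal J$. By (D2), $\delta_S-\delta_{S'}$ is a multiple of $\delta_{S\cup S'}$, and $\mathrm{cl}(S\cup S')\in\mathcal J$. Descending induction on size shows that any choice of representatives spans $U_{\mathcal J}$. The vectors $\delta_{F_l}$ are independent, since the last nonzero entry of $\delta_{F_l}$ is at $l$. By Lemma 4.7, $\dim U_{\mathcal J}=|\mathcal J|$, so every choice is a basis.

(2) For a clique $T$ with $\mathrm{cl}(T)\in\mathcal J$, let $\kappa(T)$ be the least $k$ such that the class of the $k$-subsets of $T$ is in $\mathcal J$. For nonempty $R\subseteq T$,

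$$\mathrm{cl}(R)\in\mathcal J\iff|R|\ge\kappa(T),\qquad\text{and in that case }\kappa(R)=\kappa(T). \tag{3}$$

We prove by induction on $j=\max R$ that $\mathrm{cl}(R)\in\mathcal J$ and that $x$ has order $\kappa(R)$.

Expand $x$ in the basis $(\delta_{F_l})$ of $U_{\mathcal J}$. The largest index with a nonzero coefficient is $j$, so $\mathrm{cl}(F_j)\in\mathcal J$. Let $c$ be this coefficient and let $k=\kappa(F_j)$. Since $R\subseteq F_j$, the vector $x'=x-c\,\delta_{F_j}\in U_{\mathcal J}$ is supported in $F_j\setminus\{j\}$.

Either $x'=0$, or its support is a clique with a smaller maximum. By induction and (3), $x'$ has order $k$ in both cases. By (D1), so does $\delta_{F_j}$, and hence so does $x$. Now (D3) gives $|R|\ge k$, and (3) completes the induction. ∎

**Proof of Theorem 4.2.** Suppose that $K$ is chordal and the assignment exists. Choose a representative of each class inside its assigned set. Lemma B.1 gives $PSD(K)\subseteq\Gamma(S_1,\dots,S_m)$. The reverse inclusion holds because each $S_i$ is a clique.

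Conversely, suppose that $\Gamma(S_1,\dots,S_m)=PSD(K)$. By [AHMR88], if every matrix in $PSD(K)$ is a sum of rank-one matrices in $PSD(K)$, then $K$ is chordal. So $K$ is chordal, and it remains to verify Hall's condition.

Let $\mathcal J_0$ be a set of classes. Let $\mathcal J$ consist of the classes whose members serve some class in $\mathcal J_0$. Then $\mathcal J$ is upward closed and contains $\mathcal J_0$. The matrix

$$\Theta=\sum_{l:\ \mathrm{cl}(F_l)\in\mathcal J}\delta_{F_l}\delta_{F_l}^T$$

belongs to $PSD(K)$. By Lemma B.2(1), it has range $U_{\mathcal J}$ and rank $|\mathcal J|$.

Write $\Theta=\sum_i a_ia_i^T$ with $a_i\in\mathbb R^{S_i}$. Every $a_i$ lies in the range of $\Theta$, and at least $|\mathcal J|\ge|\mathcal J_0|$ of them are nonzero. By Lemma B.2(2), the support of each nonzero $a_i$ has its class in $\mathcal J$. Hence $S_i$ serves a class in $\mathcal J_0$ for at least $|\mathcal J_0|$ indices $i$. Hall's theorem gives the assignment. ∎

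### B.2 Equivalence to a DAG

Let $C_1,\dots,C_r$ be the components of $\mathcal H$ in topological order. For $\Theta\in PD_n$, take the precision matrix of the marginal distribution on $C_1\cup\dots\cup C_t$. Let $Y_t$ consist of its rows indexed by $C_t$, padded with zero columns. Let $Z_t$ be the $C_t\times C_t$ block of $Y_t$.

The map $\Psi(\Theta)=(Y_1,\dots,Y_r)$ is block Cholesky factorization. It is a rational diffeomorphism from $PD_n$ onto the tuples of this shape with every $Z_t$ positive definite. Its inverse is $\Theta=\sum_tY_t^TZ_t^{-1}Y_t$. If $\Theta=A^TA$ with $A$ block lower triangular, then $Y_t=A_{C_tC_t}^TA_{C_t,\cdot}$.

For a component $C$, let $\Omega_C$ be the set of $C\times[n]$ matrices $Y$ such that $Y_{CC}$ is symmetric positive definite and $Y_{uv}=0$ unless $u=v$ or $uv$ is an edge of $K_C$. This is an open convex subset of a linear space. For a list $S=(S_i)_{i\in C}$ of cliques of $K_C$, define

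$$\mathcal Y_C(S)=\{A_{CC}^TA:\ A\in\mathbb R^{C\times[n]},\ \text{row }i\text{ lies in }\mathbb R^{S_i},\ A_{CC}\text{ invertible}\}\subseteq\Omega_C.$$

Given such a list for every component, we have

$$\Psi\big(\Gamma(S_1,\dots,S_n)\cap PD_n\big)=\prod_C\mathcal Y_C(S). \tag{4}$$

**Lemma B.3.** *$\mathcal Y_C(S)=\Omega_C$ if and only if $K_C$ is chordal and there is a bijection from $C$ to the internal classes under which $S_i$ serves the image of $i$.*

*Proof.* Write $P=P_C$, and let $S^+$ be $S$ followed by $|P|$ copies of $P$. We first show that $\mathcal Y_C(S)=\Omega_C$ if and only if $\Gamma(S^+)=PSD(K_C)$. Columns outside $C\cup P$ are zero and are omitted.

Suppose that $\mathcal Y_C(S)=\Omega_C$, and let $M\in PSD(K_C)$ be positive definite. Choose $A$ with supports $S$ and $A_{CC}^TA=M_{C,\cdot}$. Then $M-A^TA$ is the Schur complement of $M_{CC}$, supported on $P\times P$. It is a sum of $|P|$ rank-one positive semidefinite matrices, so $M\in\Gamma(S^+)$. Singular $M$ follow by closedness.

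Conversely, any $Y\in\Omega_C$ extends to a positive definite $M\in PSD(K_C)$ by taking $M_{PP}$ large. In a decomposition of $M$ with supports $S^+$, the copies of $P$ contribute nothing to the rows in $C$. Thus $Y=A_{CC}^TA$, and $A_{CC}$ is invertible because $Y_{CC}$ is.

Now apply Theorem 4.2. If $K_C$ is chordal, it has $|C|+|P|$ classes by Lemma 4.7, so an assignment must use every set in $S^+$. The copies of $P$ serve exactly the non-internal classes, and there are $|P|$ of these, one of each size. Hence an assignment exists if and only if the stated bijection does. ∎

**Proof of Theorem 4.5.**

*(c) ⇒ (a).* Choose for each $K_C$ a perfect ordering that starts with $P_C$. The sets $F_v$ with $v\in P_C$ represent the non-internal classes, so those with $v\in C$ represent the internal ones. Let $\mathcal G$ have these latter sets as its families. It is acyclic, since every parent lies in an earlier component or earlier in the same one. By Lemma B.3 and (4),

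$$\Psi(\mathcal P(\mathcal H))=\prod_C\Omega_C=\Psi(\mathcal P(\mathcal G)).$$

*(a) ⇒ (b).* Apply (4) to the DAG $\mathcal G$ itself, whose components are singletons. The factor for vertex $i$ is $\{y\in\mathbb R^{Fa(i)}:y_i>0\}$. Hence $\mathcal P(\mathcal G)$ is an embedded submanifold of dimension $n+e(\mathcal G)$.

*(b) ⇒ (c).* The set $\mathcal M=\Psi(\mathcal P(\mathcal H))$ is a manifold. It is contained in $\Omega=\prod_C\Omega_C$ and is closed there. We show that its tangent space at $\Psi(I)$ contains every coordinate direction of $\Omega$. Rescaling one row of $A=I$ gives the diagonal directions.

Let $uv$ be an edge of $K_C$ with $u\in C$, and choose $i\in C$ with $u,v\in Fa(i)$. There is a permutation $\tau$ of $C$ such that $\tau(i)=u$ and $\tau(l)\in Fa(l)$ for all $l$. If $u=i$, take the identity. Otherwise $u\to i$ lies on a directed cycle in $C$. Send each vertex of that cycle to its predecessor and fix the other vertices.

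Let row $i$ of $A(t)$ be $e_u+te_v$. Let every other row $l\in C$ be $e_{\tau(l)}$, and take identity rows outside $C$. For small $t$, $A(t)$ is invertible and has the pattern of $\mathcal H$. Its coordinate in $\Omega_C$ consists of the rows $C$ of

$$I+t(e_ue_v^T+e_ve_u^T)+t^2e_ve_v^T,$$

and its other coordinates are constant. This is a curve in $\mathcal M$ through $\Psi(I)$ whose velocity is the coordinate direction $uv$.

The connected component of $\mathcal M$ containing $\Psi(I)$ therefore has the dimension of $\Omega$, so it is open in $\Omega$. It is also closed, and $\Omega$ is connected. Hence $\mathcal M=\Omega$. Equation (4) and Lemma B.3 give (c). ∎

In the remaining proofs, $K_C$ is perfectly ordered with $P_C$ first, and $\mathcal G'$ denotes the DAG constructed in (c) ⇒ (a).

**Proof of Corollary 4.6.** (i) Suppose that $\mathcal H$ satisfies (c) and has no 2-cycle. Fix a component $C$. The number of edges of $K_C$ meeting $C$ is $\sum_{v\in C}(|F_v|-1)$. By the bijection, this is at most $\sum_{i\in C}|Pa(i)|$. The reverse inequality holds because the edges of $\mathcal H$ with head in $C$ join distinct pairs of vertices.

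Equality has two consequences. Every edge of $K_C$ meeting $C$ is an edge of $\mathcal H$, and the numbers $|Pa(i)|$ are a permutation of the numbers $|F_v|-1$. The number of triangles of $K_C$ meeting $C$ is therefore

$$\sum_{v\in C}\binom{|F_v|-1}{2}=\sum_{i\in C}\binom{|Pa(i)|}{2}.$$

The right side counts distinct triangles formed by a vertex and two of its parents. So no triangle in $C$ is a directed cycle. However, a shortest directed cycle in $C$ has no chord, and by chordality it would be a triangle. Hence $|C|=1$.

(ii) By [Chi95], reversing a covered edge preserves Markov equivalence, and such reversals connect each equivalence class. If $[\mathcal G]\ne\{\mathcal G\}$, then $\mathcal G$ has a covered edge $u\to v$. By (2), adding $v\to u$ preserves the model.

Conversely, let $\mathcal H$ be equivalent to $\mathcal G$ and have a component with $|C|>1$. We claim that some internal class contains a nonmaximal clique. Otherwise each internal class is a single maximal clique, so $Fa(i)=F_{\sigma(i)}$ for a permutation $\sigma$ of $C$. Since $i\le\sigma(i)$ for all $i$, $\sigma$ is the identity. Then all edges in $C$ point forward, a contradiction.

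Let $S$ be such a clique, of size $k$, and let $T\supset S$ be a clique of size $k+1$. Write $\mathrm{cl}(T)=\mathrm{cl}(F_j)$ and $u=\rho(j,k)$. Then $\mathrm{cl}(F_u)=\mathrm{cl}(S)$ is internal, so $u\in C$. Let $v$ be the term just before $u$ in $j,p(j),\dots$. We have $|F_v|>k$ and $F_v\setminus\{v\}\subseteq F_u$, which forces $F_v=F_u\cup\{v\}$. Thus $\mathcal G'\in[\mathcal G]$ has a covered edge $u\to v$, and $u$ has $k-1$ parents. Reversing this edge gives another member of $[\mathcal G]$. ∎

**Proof of Theorem 4.8.** The clique $Fa(i)$ serves one class of each size $k\le|Fa(i)|$. By Lemma 4.7, its label is $\rho(\max Fa(i),k)$, and it is internal exactly when this label lies in $C$. So the algorithm tests condition (c) and returns $\mathcal G'$.

Building all the graphs $K_C$ costs $O(n^2)$ per vertex. Finding and checking an ordering costs $O(n^2)$ per component. The labels cost $O(n)$ per vertex once $p$ is known, and the matching costs $O(|C|^3)$ per component. The total is $O(n^3)$. ∎

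### B.3 Gram–Schmidt and the cyclic relaxation

**Proof of Theorem 4.9.** Let $\mathcal H$ satisfy (c), and let $k_i$ be the size of the cliques in the class matched to $i$. Then $e(\mathcal G')=\sum_i(k_i-1)$. All $k_i$-subsets of $Fa(i)$ belong to this class. By Lemma B.3 and (4), keeping any $k_i-1$ parents of each $i$ preserves the model. This gives a tight subgraph. The count also shows that if $\mathcal H$ is tight, then the families in a component are members of distinct classes.

Assume now that $\mathcal H$ is tight. Let $L$ be the space of matrices whose $i$th row $a_i$ lies in $\mathbb R^{Fa(i)}$. Call $A\in L$ *good* if it is invertible, all its permitted entries are nonzero, and for every $i$,

$$\mathrm{span}\{a_l: l\text{ follows }i\}\cap\mathbb R^{Fa(i)}=\{0\}. \tag{5}$$

Here the order is that of Algorithm 2.

*Almost every matrix is good.* Fix $i\in C$ and an invertible $A$. A combination involving rows of later components is nonzero on the last component involved, since the diagonal blocks are invertible. It therefore does not lie in $\mathbb R^{Fa(i)}$. So (5) holds whenever the submatrix with rows $\{l\in C:l\text{ follows }i\}$ and columns outside $Fa(i)$ has full row rank. This is a Zariski open condition, and it suffices to give one instance.

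Let $\mathcal J$ be the set of classes of $K_C$ not served by $Fa(i)$. It is upward closed. If $l\in C$ follows $i$, then $|Fa(l)|\ge|Fa(i)|$ and the two families lie in different classes. Hence $\mathrm{cl}(Fa(l))\in\mathcal J$. Take $a_l=\delta_{Fa(l)}$. By Lemma B.2, these vectors are independent and their span meets $\mathbb R^{Fa(i)}$ only in zero. This is the required instance.

The matrices that are not good thus lie in a proper algebraic subset of $L$. Its image under $A\mapsto A^TA$ has dimension less than $\dim L=n+e(\mathcal H)$, which equals $\dim\mathcal P(\mathcal H)$ by tightness. So for almost every $\Theta\in\mathcal P(\mathcal H)$, *every* $A\in L$ with $A^TA=\Theta$ is good.

*The algorithm recovers every good factor.* For such an $A$, the matrix $AW^{-1}$ has orthonormal rows $o_i$, and $a_i=Wo_i$. Suppose inductively that $q_j$ is a nonzero multiple of $o_j$ for all $j$ preceding $i$.

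A vector $q$ is orthogonal to these $q_j$ if and only if $Wq$ is a combination of $a_i$ and later rows. It is orthogonal to all $w_v$ with $v\notin Fa(i)$ if and only if $Wq\in\mathbb R^{Fa(i)}$. By (5), both hold exactly when $q$ is a multiple of $o_i$. Consequently,

$$r_i=\langle w_i,o_i\rangle\,o_i=A_{ii}\,o_i,\qquad q_i=o_i/A_{ii}.$$

The output is $I-\mathrm{diag}(A)^{-1}A$, which belongs to $\mathcal B(\mathbf X)$ and has graph $\mathcal H$. Finally, any $B\in\mathcal B(\mathbf X)$ with $G(B)\subseteq\mathcal H$ gives a factor $\Sigma^{-1/2}(I-B)\in L$. That factor is good, so $B$ equals the output. ∎

**Proof of Corollary 4.10.** We have $\|I-QW\|_0\ge\|QW\|_0-n$, with equality exactly when $QW$ has unit diagonal. Since $QW$ is invertible, permuting and rescaling the rows of $Q$ attains equality. So minimizers have no self-loops, and the optimal value of (1) is the least $e(\mathcal H)$ with $\Theta\in\mathcal P(\mathcal H)$. Since $\dim\mathcal P(\mathcal H)\le n+e(\mathcal H)$, this value is $e(\mathcal G)$ for almost every $\Theta\in\mathcal P(\mathcal G)$. By Theorem 4.9, every tight graph equivalent to $\mathcal G$ attains it almost everywhere.

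Conversely, suppose that $\mathcal H$ is the graph of a minimizer almost everywhere. Then $e(\mathcal H)=e(\mathcal G)$, and $\mathcal P(\mathcal G)\subseteq\mathcal P(\mathcal H)$ by closedness. The Zariski closure of $\mathcal P(\mathcal H)$ is irreducible and has dimension at most $\dim\mathcal P(\mathcal G)$, so the two Zariski closures agree. The coordinates $\Psi$ for $\mathcal G$ show that $\mathcal P(\mathcal G)$ is cut out of $PD_n$ by polynomial equations. Hence $\mathcal P(\mathcal H)=\mathcal P(\mathcal G)$.

For the last claim, let $u\to v$ be a covered edge and let $z\in Pa(u)$. By (2), replacing $z\to u$ with $v\to u$ gives an equivalent tight graph with a cycle.

Conversely, let a tight $\mathcal H$ equivalent to $\mathcal G$ have a component with $|C|>1$. By the proof of Corollary 4.6(ii), it suffices to find a nonmaximal clique of size $k\ge2$ in an internal class. If $P_C\ne\emptyset$, then $K_C$ is connected and its only class of size 1 is not internal, so the clique found in that proof works. If $P_C=\emptyset$, all classes are internal. By tightness, $K_C$ has $\sum_{i\in C}|Pa(i)|\ge|C|$ edges. It therefore has a cycle and, being chordal, a triangle. Any edge of that triangle works. ∎

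### B.4 Hardness of inclusion

**Proof of Theorem 4.11.** Satisfiability is NP-complete for formulas with two or three distinct variables per clause and at most three occurrences per variable [Tov84]. After eliminating pure literals, each literal occurs at most twice. Let the formula have $s$ variables and $m\le3s/2$ clauses.

The DAG $\mathcal G$ has a chain $x_\lambda\to y_\lambda\to z_\lambda$ for each literal $\lambda$, an isolated vertex for each clause, and $3s-m$ isolated padding vertices. It has $9s$ vertices in total. Form a list of $9s$ sets as follows.

- For each literal, take $\{y_\lambda\}$, $\{x_\lambda,z_\lambda\}$, $\{x_\lambda,y_\lambda\}$, and $\{y_\lambda,z_\lambda\}$. Call the last two its *edge sets*. Add the vertex of each clause containing $\lambda$ to a different one of its edge sets.
- For each variable, take the union of the chains of its two literals. Call this its *variable set*.
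- Add all padding vertices to every set.

Let $\Gamma$ be the cone of this list. We claim that the formula is satisfiable if and only if $\mathcal P(\mathcal G)\subseteq\Gamma$.

Suppose that there is a satisfying assignment. Matrices in $\mathcal P(\mathcal G)$ are block diagonal, so it suffices to generate each block using separate sets.

- A true literal uses $\{y_\lambda\}$, $\{x_\lambda,z_\lambda\}$, and the variable set. On its chain these have sizes 1, 2, and 3, which suffices by Theorem 4.2.
- A false literal uses $\{y_\lambda\}$ and its two edge sets, which suffices by Lemma B.1.
- Each clause uses the edge set joining it to one of its true literals.
- The remaining $3s-m$ sets generate the padding blocks.

Conversely, suppose that $\mathcal P(\mathcal G)\subseteq\Gamma$. By closedness, $\Gamma$ contains a block diagonal matrix $\Theta$ that is nonzero on every chain edge, has entry 1 at each clause vertex, and vanishes on the padding vertices. Write $\Theta=\sum_i a_ia_i^T$ with the listed supports. Every $a_i$ vanishes on the padding vertices.

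At most one set of the list meets any two given non-padding blocks, and the part of $\Theta$ between those blocks is zero. Hence each $a_i$ is supported in a single block. Declare $\lambda$ true if the vector of its variable set is nonzero on the chain of $\lambda$. No two opposite literals are declared true.

If $\lambda$ is not declared true, both of its edge sets must be used on its chain to produce the two nonzero edge entries. Each clause vertex needs a nonzero vector from some edge set, so that set belongs to a literal declared true. The formula is therefore satisfiable, which proves the claim.

Finally, test in polynomial time whether the list has a system of distinct representatives. If it does, its sets are the families of a DG $\mathcal H$, and we output $(\mathcal G,\mathcal H)$. Otherwise $\Gamma$ contains no invertible matrix, so the formula is unsatisfiable by the claim. In that case we output a fixed negative instance, such as a chain and the empty graph. ∎
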